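# The Cost of Hidden Alphabets in Learning Interleaving Parallel Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labbaf, Groote, Hojjat and Mousavi learn interleavings of Mealy machines without knowing the alphabets of the components. We ask what this missing knowledge costs when the components are acceptors, which report only whether a run is complete and correct. With known alphabets, the problem is polynomial. For hidden alphabets, $n$ actions and components with at most $s\ge 10$ states, we determine the exact exponent of the query complexity of compositional learning:
$$\kappa(s)=\max\{a+b \mid 2^a+2^b\le s+2\}=2\log_2 s-O(1).$$
We give a deterministic quasi-polynomial algorithm that learns the system and its finest decomposition, and we prove an unconditional lower bound that matches it up to a factor polynomial in $s$. For fixed $s$, the complexity is $\Theta(n^{\kappa(s)})$. We also show that a polynomial-time learner with arbitrary hypotheses would learn DNF formulas, which is impossible under established cryptographic assumptions.

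## 1 Introduction

Active automata learning builds a model of a black-box system by posing queries [1]. The state space of a concurrent system can grow exponentially with the number of its components, so it is attractive to learn the components separately. The CL\* algorithm of Labbaf et al. [10] does this for interleaving Mealy machines, without being told which actions belong together. It starts from singleton alphabets and merges them when a counter-example reveals a dependency.

CL\* benefits from the fact that a Mealy machine answers every action, so one component can be observed while the others stay idle. Acceptors, for which L\* was designed, lack this property. A validator of interleaved transactions, for instance, accepts a log only if *all* transactions in it have been completed correctly.

**Example.** Take $k$ components, of which the $i$-th accepts exactly $a_ib_i$, $b_ia_i$, $c_id_i$ and $d_ic_i$, and scramble the names of the $n=4k$ actions. Suppose that the learner knows two accepted words, one listing all $a_i,b_i$ and the other listing all $c_i,d_i$. Reordering either word preserves acceptance, while deleting actions always leads to rejection. Neither experiment reveals a dependency. The smallest informative experiment exchanges $a_i,b_i$ for $c_i,d_i$, which requires guessing four actions at once.

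This leads to two research questions:

**RQ1** How many queries does a compositional learner need when the alphabets of interleaving acceptors are hidden?

**RQ2** Can a learner achieve polynomial time by giving up compositional hypotheses?

We answer RQ1 with matching bounds of the form $s^{\pm O(1)}(n/\kappa)^\kappa$, where $\kappa=\kappa(s)$ (Theorems 1 and 2). For $s=n$, this is $n^{(2-o(1))\log_2 n}$. The main idea of the upper bound is that small automata cannot hide their dependencies well. After a suitable normalisation of a counter-example, a dependency can be exposed by changing at most $\kappa$ blocks of the current partition, however large the alphabets of the components are. The algorithm needs neither $s$ nor minimal counter-examples.

We answer RQ2 negatively, under cryptographic assumptions (Theorem 3 and Corollary 2). The reason is that components with disjoint but hidden alphabets can be made to look as if they all read the same input.

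Section 2 discusses earlier work, and Section 3 fixes the definitions. Section 4 presents the algorithm and its analysis. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Related Work

The closest work is that of Labbaf et al. [10], from which we take the notions of independent partition and dependent actions, and the outer loop that merges alphabets. They prove soundness and termination and measure the cost empirically. They distil a counter-example by searching through its projections, which takes exponential time in the worst case. For acceptors, the example above shows that projections may carry no information at all.

Moerman [11] learns products whose structure is visible in the outputs. Neele and Sammartino [13] learn synchronising components with known alphabets, and Henry et al. [9] also discover these alphabets. Both of the latter works concern prefix-closed languages. We do not treat synchronisation, but we allow arbitrary regular components and bound the cost from both sides. To our knowledge, neither a quasi-polynomial algorithm nor a superpolynomial lower bound was known for our problem.

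Caulfield and Seshia [6] learn a cross-product with *known* coordinates by varying one coordinate of a positive example at a time. Combined with L\*, this solves our problem in polynomial time when the alphabets are given. We use their technique to answer local queries.

Angluin and Kharitonov [4] prove that intersections of automata over a *common* alphabet are cryptographically hard to learn. The strategy of making informative membership queries hard to forge is theirs. They use cryptography for this, whereas our reduction uses only the hidden partition and a Reed–Solomon code. Work on learning shuffle ideals [3,12] concerns a different class, namely languages defined by containing given subsequences.

Two further ideas are borrowed. The pigeonhole argument over subsets in Lemma 7 is in the spirit of the sparsity bound of Eisenbrand and Shmonin [8], and Lemma 8 uses the standard fooling-set argument [5].

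## 3 Preliminaries

We first define the systems under learning, then give three ways of recognising dependent actions, and finally recall the learning model.

### 3.1 Interleaving Acceptors

A deterministic finite automaton (DFA) may have a partial transition function, so a rejecting sink is not counted as a state. The alphabet $I$ has $n$ actions. For $w\in I^*$ and $A\subseteq I$, the projection $w_A$ is obtained by deleting all actions outside $A$.

**Definition 1.** *(Interleaving)* For a partition $\{I_1,\dots,I_k\}$ of $I$ and languages $L_i\subseteq I_i^*$, let
$$L_1\parallel\dots\parallel L_k=\{w\in I^*\mid w_{I_i}\in L_i \text{ for all } i\}.$$
The class $\mathcal C(n,s)$ consists of all such languages, for any $k$ and any partition, in which each $L_i$ has a DFA with at most $s$ states.

**Definition 2.** *(Dependence)* A partition of $I$ is *independent* for $L$ if $L$ is an interleaving of languages over its classes. A set of actions is *dependent* if, in every independent partition, it lies within one class.

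An independent partition with dependent classes refines every independent partition. We call it the *finest* one.

**Definition 3.** *(Exponent)* For $s\ge 2$, let $\kappa=\kappa(s)$ be the maximum of $a+b$ over all positive integers $a,b$ with $2^a+2^b\le s+2$.

The exponent first takes the values $5,6,7,8$ at $s=10,14,22,30$, respectively.

**Lemma 1.** *If $s\ge10$, then $\kappa\ge5$, $s<2^{\kappa-1}$ and $2\log_2(s+2)-4<\kappa\le2\log_2(s+2)-2$.*

*Proof.* The first claim follows from $2^3+2^2\le s+2$. Put $h=\lceil(\kappa+1)/2\rceil$. Maximality of $\kappa$ gives $s+2<2^h+2^{\kappa+1-h}\le 2^{h+1}$. Since $h\le\kappa-2$ and $h\le\kappa/2+1$, the two strict inequalities follow. The last inequality follows from $2^{a+b}\le((2^a+2^b)/2)^2$. ■

### 3.2 (De)Composing Words

Fix $L$ and an ordered partition $\mathcal P$ of $I$ into dependent sets, called *blocks*. We identify a set of blocks with its union. Every class of an independent partition is then a set of blocks.

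**Definition 4.** *(Sorting and Substitution)* The word $\langle w\rangle$ is the concatenation of the projections $w_B$, for $B\in\mathcal P$, in the order of the blocks. A word $x$ is *sorted* if $x=\langle x\rangle$. For sorted $x,z$ and $S\subseteq\mathcal P$, let $x[S\leftarrow z]$ be the sorted word with projections $z_B$ for $B\in S$ and $x_B$ otherwise. For $u\in B^*$, the sorted word $x[B\leftarrow u]$ is obtained by replacing $x_B$ with $u$.

**Lemma 2.** *Let $x,z$ be sorted, $x\in L$ and $S\subseteq\mathcal P$.*

1. *If $x[S\leftarrow z]\in L$ and $A$ is a class of an independent partition, then $x[S\cap A\leftarrow z]\in L$.*
2. *Let $B$ be a block. If $S$ is minimal among the sets with $B\in S$ and $x[S\leftarrow z]\in L$, then $S$ is dependent.*
3. *If $x[S\leftarrow z]\notin L$, but $x[S\setminus\{B\}\leftarrow z]\in L$ for all $B\in S$, then $S$ is dependent.*

*Proof.* (1) The word agrees with $x[S\leftarrow z]$ on $A$ and with $x$ on all other classes, so every component accepts it.

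(2) In any independent partition, let $A$ be the class containing $B$. Item 1 and minimality give $S\subseteq A$.

(3) In any independent partition, the component of some class $A$ rejects $x[S\leftarrow z]$. If there were a block $B\in S\setminus A$, this component would also reject $x[S\setminus\{B\}\leftarrow z]$. Hence $S\subseteq A$. ■

**Lemma 3.** *If exactly one of $w$ and $\langle w\rangle$ is in $L$, then $O(\log|w|)$ membership tests yield a dependent pair of distinct blocks.*

*Proof.* Transform $w$ into $\langle w\rangle$ by at most $|w|^2$ swaps of adjacent actions from distinct blocks. Binary search finds a swap that changes membership. If its two blocks lay in different classes of an independent partition, the swap would preserve the projection on every class, and hence membership. ■

### 3.3 Model Learning

The learner knows $I$. A membership query (MQ) asks whether a word is in the target $L$. An equivalence query (EQ) presents a hypothesis $H$, and the teacher either confirms $H=L$, which ends the learning, or returns any word on which they differ. We write $m\ge2$ for a bound on the length of the counter-examples received.

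**Definition 5.** *(Compositional Learner)* A learner is *compositional* if each of its hypotheses is an interleaving, over any partition, of possibly nondeterministic automata with at most $2^{n/4}$ states each.

For the components, we use the variant of L\* by Rivest and Schapire [14]. If a language over $B$ has a minimal complete DFA with $t$ states, this algorithm learns it in polynomial time from at most $t-1$ counter-examples and $O(|B|t^2+t\log m)$ MQs. Its hypotheses have at most $t$ states.

## 4 Compositional Active Learning

Algorithm 1 works in *rounds*, during each of which the partition $\mathcal P$ is fixed. It observes each block in the context of an accepted word $x$, through the local language
$$L_B=\{u\in B^*\mid x[B\leftarrow u]\in L\}.$$
An MQ for $L_B$ costs one MQ for $L$.

A *checked query* on $w$ consists of MQs on $w$ and $\langle w\rangle$. If the answers differ, the two blocks given by Lemma 3 are merged and a new round starts at once. So whenever a round continues after a checked query, the two answers are equal.

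**Algorithm 1: Learning an interleaving of acceptors**

```
 1  P ← the partition of I into singletons
 2  if EQ(∅) = yes then return ∅, P; else w₀ ← the counter-example
 3  loop                                          (one round)
 4  |  ask a checked query on w₀;  x ← ⟨w₀⟩
 5  |  start a local learner for L_B, for each B ∈ P
 6  |  loop
 7  |  |  H ← the interleaving of the local hypotheses H_B
 8  |  |  if EQ(H) = yes then return H, P
 9  |  |  ask a checked query on the counter-example w;  y ← ⟨w⟩
10  |  |  if H_B and L_B differ on y_B for some B
11  |  |     then give y_B to the learner for B
12  |  |     else leave the inner loop
13  |  D ← Distil(x, y);  merge the blocks of D in P
```

### 4.1 Termination Analysis

Suppose that line 13 is reached. Then $y\in L$ iff $w\in L$, iff $w\notin H$, iff $y_B\notin L_B$ for some $B$. Hence one of the following holds:

- **(N)** $y\notin L$, and $x[B\leftarrow y_B]\in L$ for every block $B$;
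- **(P)** $y\in L$, and $x[B_0\leftarrow y_{B_0}]\notin L$ for some block $B_0$.

The task of *Distil*, which we implement in Section 4.2, is to return a dependent set of at least two blocks in both cases.

**Lemma 4.** *Let $L\in\mathcal C(n,s)$, and suppose that Distil fulfils its task. Then Algorithm 1 returns $L$ and its finest independent partition within $n$ rounds. It asks $O(n^2s)$ EQs and, outside Distil, $O(n^3s+n^2s^2+n^2s\log m)$ MQs.*

*Proof.* The case $L=\emptyset$ is immediate. Singletons are dependent and only dependent sets are merged, so blocks remain dependent. Every round but the last decreases $|\mathcal P|$.

A block $B$ lies in the alphabet $A$ of a component with at most $s$ states. The projection of $x[B\leftarrow u]$ on $A$ is $puq$ for fixed words $p,q$, and all other components accept because $x\in L$. Restricting this component to $B$ and changing its initial and accepting states therefore gives a DFA for $L_B$. Thus $L_B$ has a complete DFA with at most $s+1$ states.

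Consequently, a round contains at most $ns+1$ EQs. Each is followed by $O(n)$ MQs, the local learners ask $O(ns^2+ns\log m)$ MQs together, and Lemma 3 is used at most once. On termination $H=L$, so $\mathcal P$ is independent. Its classes are dependent, so it is the finest independent partition. ■

### 4.2 Processing Counter-examples

Negative counter-examples are easy to process.

**Lemma 5.** *In case (N), $O(n^2)$ MQs yield a dependent set of at least two blocks.*

*Proof.* Start with $S=\mathcal P$, and remove one block at a time as long as some removal preserves $x[S\leftarrow y]\notin L$. The final set is dependent by Lemma 2(3). By (N) and $x\in L$, it has at least two blocks. ■

In case (P), we first simplify the two accepted words as far as changes to single blocks allow.

**Definition 6.** *(Tight Pair)* For distinct sorted words $x,y\in L$, let $\Delta=\{B\in\mathcal P\mid x_B\ne y_B\}$. A *candidate* for $f\in\{x,y\}$ at $B\in\Delta$ is a word in $\{\epsilon,x_B,y_B\}\setminus\{f_B\}$. The pair is *tight* if $f[B\leftarrow v]\notin L$ for all such $f$ and $B$ and all candidates $v$.

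**Lemma 6.** *In case (P), $O(n^2)$ MQs yield either a dependent pair of distinct blocks or a tight pair of words of length at most $2m$.*

*Proof.* Fix $u=y_{B_0}$, and call a sorted word $f$ *good* if $f[B_0\leftarrow u]\in L$. Initially $y$ is good and $x$ is not. While the pair is not tight, take an accepted word $f'=f[B\leftarrow v]$ that violates tightness. If $f$ and $f'$ are both good or both not good, replace $f$ by $f'$. The pair still contains exactly one good word, so its words remain distinct.

Otherwise, let $g$ be the good one of $f,f'$, and let $g'$ be the other. Goodness does not depend on the projection on $B_0$, so $B\neq B_0$. The words $g$, $g'$ and $g[B_0\leftarrow u]$ are in $L$, whereas $z=g'[B_0\leftarrow u]$ is not. Lemma 2(3), applied to $g$, $z$ and $S=\{B,B_0\}$, shows that $S$ is dependent, and we stop.

Every replacement either empties a projection or removes a block from $\Delta$. It therefore decreases the number of pairs $(f,B)$ with $B\in\Delta$ and $f_B\ne\epsilon$. So there are at most $2n$ replacements, each found with $O(n)$ MQs. Every nonempty projection comes from one of the two original words, which gives the length bound. ■

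For a tight pair, *Distil* calls Algorithm 2. This procedure removes a few blocks from one of the two words and puts a few blocks of either word in front of the remainder. The resulting word need not be a projection, and it may contain the same piece twice.

**Algorithm 2: Distilling a tight pair**

```
1  choose C ∈ Δ; exchange x and y if necessary, so that x_C ≠ ε
2  for r = 1, ..., |Δ| and all J ⊆ Δ with C ∈ J and |J| = r
3  |  for all f, g ∈ {x, y} and all S, T ⊆ J
4  |  |  v ← g_T · f_(P∖S);  ask a checked query on v;  z ← ⟨v⟩
5  |  |  if z ∈ L and z_B is a candidate for f at some B ∈ J
6  |  |     then return a smallest D with B ∈ D ⊆ J and f[D ← z] ∈ L
```

The next lemma is the source of the exponent $\kappa$.

**Lemma 7.** *Let $s\ge10$ and $L\in\mathcal C(n,s)$. On a tight pair, Algorithm 2 stops with $r\le\kappa$, either through a checked query or on line 6. In both cases it yields a dependent set of at least two blocks.*

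*Proof.* We first verify the output. For a checked query, Lemma 3 applies. On line 6, the word $z$ agrees with $f$ outside $J$, so $D=J$ qualifies. A smallest $D$ is dependent by Lemma 2(2), and $D\ne\{B\}$ by tightness.

Assume now that all iterations with $r\le\kappa$ finish without stopping. Take a decomposition of $L$ into DFAs with at most $s$ states, and let $M$ be the component whose alphabet $A$ contains $C$.

*Case 1: $|\Delta\cap A|\le\kappa$.* The iteration with $J=S=T=\Delta\cap A$, $f=x$ and $g=y$ produces $z=x[A\leftarrow y]$. This word is in $L$ by Lemma 2(1). Moreover, $z_C=y_C$ is a candidate for $x$, so the algorithm stops, a contradiction.

*Case 2: $|\Delta\cap A|>\kappa$.* Choose $\kappa+1$ blocks of $\Delta\cap A$, including $C$. Let $X$ consist of the chosen blocks with $x_B\ne\epsilon$, and let $Y$ consist of the others. Then $C\in X$, and $y_B\ne\epsilon$ for $B\in Y$. Put $a=|X|$ and $b=|Y|$. Define a family $\mathcal F$ of pairs $(f,S)$ as follows.

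- If $a\ge\kappa-1$, take the pairs $(x,S)$, where $S$ ranges over the subsets of a fixed $(\kappa-1)$-element subset of $X$.
- Otherwise, if $b\ge\kappa-1$, do the same with $y$ and $Y$.
- Otherwise $3\le a,b\le\kappa-2$. Take $(x,S)$ for all $S\subseteq X$, and $(y,S)$ for all nonempty proper subsets $S$ of $Y$.

The family has three properties.

(i) *It has more than $s$ members.* In the first two cases, its size is $2^{\kappa-1}>s$ by Lemma 1. In the third, its size is $2^a+2^b-2$, which exceeds $s$ because $a+b>\kappa$.

(ii) *Distinct members have distinct sets, and $f_B\neq\epsilon$ whenever $(f,S)\in\mathcal F$ and $B\in S$.* This follows from the choice of $X$ and $Y$.

(iii) *Any two members $(f,S)$ and $(g,T)$ satisfy $|S\cup T\cup\{C\}|\le\kappa$.* This is clear in the first two cases. In the third, the size is at most $a$ for two subsets of $X$, and at most $b+1$ for two subsets of $Y$. For one of each, it is at most $a+(b-1)=\kappa$, since $C\in X$.

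Let $(f,S)\in\mathcal F$. By (iii), the algorithm has asked a checked query on $f_Sf_{\mathcal P\setminus S}$. The sorted form of this word is $f\in L$, so the word itself is in $L$. Hence $M$ accepts $f_Sf_{A\setminus S}$, and in particular $M$ reaches a state on $f_S$.

By (i), two distinct members $(f,S)$ and $(g,T)$ lead $M$ to the same state. By (ii), we may name them so that there is a block $B\in S\setminus T$. Then $M$ accepts $g_Tf_{A\setminus S}$. On the alphabet of every other component, $v=g_Tf_{\mathcal P\setminus S}$ has the same projection as $f$. Thus $v\in L$.

By (iii), the algorithm has asked a checked query on $v$, with $J=S\cup T\cup\{C\}$. Hence $z=\langle v\rangle\in L$. But $z_B=\epsilon\ne f_B$ is a candidate for $f$, so the algorithm stops, a contradiction. ■

**Theorem 1.** *Let $s\ge10$ and $L\in\mathcal C(n,s)$. Without knowing $s$, Algorithm 1 learns $L$ and its finest independent partition from $O(n^2s)$ EQs and*
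$$O\Big(\sum_{r=1}^{\kappa} r\,4^r\binom nr+n^3s+n^2s^2+n^2s\log m\Big)$$
*MQs. The sum is $O(n^\kappa)$. The components of every hypothesis have at most $s+1$ states, and the running time is $n^\kappa\cdot\mathrm{poly}(n,s,m)$.*

*Proof.* By Lemmas 5–7, *Distil* fulfils its task, so Lemma 4 applies. One call asks $O\big(n^2+\log m+\sum_{r\le\kappa}4^r\binom{n-1}{r-1}\big)$ MQs. There are fewer than $n$ calls, and $n\binom{n-1}{r-1}=r\binom nr$. The resulting sum is at most $n^\kappa\sum_{r\ge1}r4^r/r!=O(n^\kappa)$. Each query is prepared in polynomial time. ■

**Remark.** For a nonempty prefix-closed $L$, one can take $w_0=\epsilon$. Case (P) then says that $y\in L$ but $y_{B_0}\notin L$, so a single checked query on $y_{B_0}y_{\mathcal P\setminus\{B_0\}}$ finds a dependency. This explains why the difficulty studied here does not arise for trace languages of interleaving systems.

## 5 Lower Bounds

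We first describe a family of hard systems and a teacher for them, and use these to answer RQ1. We then turn to RQ2.

### 5.1 Subject Systems

Let $s\ge2$, $n\ge18\kappa$ and $k=\lfloor n/\kappa\rfloor$. Choose $a\ge b\ge1$ with $a+b=\kappa$ and $2^a+2^b\le s+2$. Fix disjoint sets $U,V\subseteq I$ with $|U|=ak$ and $|V|=bk$.

**Definition 7.** *(Layout)* A *cell of weight* $r\ge1$ is a set of $ar$ actions from $U$ and $br$ actions from $V$. A *layout* $\mathcal R$ is a partition of $U\cup V$ into cells. The language $L(\mathcal R)$ consists of the repetition-free words over $U\cup V$ whose set of actions $W$ is such that the symmetric difference $W\triangle U$ is a union of cells of $\mathcal R$. A *target layout* is one in which every cell has weight 1.

Equivalently, the projection on each cell $R$ is a permutation of $R\cap U$ or of $R\cap V$. For weight 1, this is checked by a DFA with an initial state, a final state, and one state for each nonempty proper subset of $R\cap U$ or of $R\cap V$. These are $2^a+2^b-2\le s$ states. Any actions outside $U\cup V$ form a component with language $\{\epsilon\}$.

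Hence $L(\mathcal G)\in\mathcal C(n,s)$ for every target layout $\mathcal G$. If $\mathcal G$ refines $\mathcal R$, then $L(\mathcal R)\subseteq L(\mathcal G)$.

Call a layout *coarse* if it has a cell of weight greater than $2k/3$. The next lemma shows that a compositional hypothesis cannot describe a coarse layout exactly.

**Lemma 8.** *Let $\mathcal R$ be coarse, and let $H\supseteq L(\mathcal R)$ be a hypothesis as in Definition 5. Then $H\setminus L(\mathcal R)$ contains a word of length at most $2n$.*

*Proof.* All permutations of $U$ and of $V$ are in $L(\mathcal R)$, and so in $H$. Fix permutations $u$ of $U$ and $v$ of $V$. Let $R$ be the cell of weight greater than $2k/3$, and let $Q$ be the alphabet of a component of $H$ that meets $R$.

If $R\not\subseteq Q$, take the word $v_Qu_{I\setminus Q}\in H$. For its set of actions $W$, we have $W\triangle U=Q\cap(U\cup V)$. This set contains a nonempty proper part of $R$, so the word is not in $L(\mathcal R)$.

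If $R\subseteq Q$, put $U'=U\cap Q$. Then $|U'|>2ak/3\ge\kappa k/3>n/4$. For each $S\subseteq U'$, the automaton for $Q$ accepts $u_Su_{U'\setminus S}$. Fix an accepting run and record its state after $u_S$. Two distinct sets, named so that $S\not\subseteq T$, give the same state. Hence $u_Su_{U'\setminus T}u_{I\setminus Q}\in H$. This word has length at most $2n$ and repeats an action. ■

**Lemma 9.** *If a layout has $j+1$ cells and is not coarse, then the fraction of target layouts that refine it is at most $\big(2^{k/3}(k/9)^{j-1}\big)^{-(\kappa-1)}$.*

*Proof.* Let the weights be $r_0,\dots,r_j$, and put $M_c=(ck)!/\prod_i(cr_i)!$. A cell of weight $r$ has $(ar)!\,(br)!/(a!^r\,b!^r\,r!)$ partitions into cells of weight 1. The fraction is therefore $M_1/(M_aM_b)$. Concatenating $c$ arrangements of a multiset shows that $M_c\ge M_1^c$, so the fraction is at most $M_1^{-(\kappa-1)}$.

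To bound $M_1$, divide the cells into two families with total weights in $[k/3,2k/3]$. For the first family, take a cell of weight at least $k/3$ if there is one, and otherwise add cells until the total reaches $k/3$. If $k'$ is the smaller total, then $\binom k{k'}\ge2^{k'}\ge2^{k/3}$.

Consider a family with $t$ cells and total weight $h$. Since $p!\,q!\le(p+q-1)!$ for $p,q\ge1$, its multinomial coefficient is at least $h!/(h-t+1)!$. This is the product of the $t-1$ largest factors of $h!$, so it is at least
$$(h!)^{(t-1)/h}\ge(h/3)^{t-1}\ge(k/9)^{t-1}.$$
Finally, $M_1$ is the product of $\binom k{k'}$ and the coefficients of the two families. Thus $M_1\ge2^{k/3}(k/9)^{j-1}$. ■

### 5.2 Teacher Design

The teacher for $L(\mathcal G)$ maintains a layout $\mathcal R$ that $\mathcal G$ refines, initially $\{U\cup V\}$. All choices below are made by fixed rules that do not depend on $\mathcal G$.

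To *examine* a word $w\notin L(\mathcal R)$, the teacher proceeds as follows. If $w$ repeats an action or uses one outside $U\cup V$, it is rejected. Otherwise, let $W$ be its set of actions. The teacher picks a cell $R\in\mathcal R$ for which $Z=R\cap(W\triangle U)$ is neither empty nor all of $R$, and *tests* whether $Z$ is a union of cells of $\mathcal G$. If the test fails, then $w\notin L(\mathcal G)$, and $w$ is rejected. If it succeeds, the teacher splits $R$ into the cells $Z$ and $R\setminus Z$, and handles the current query afresh.

While $\mathcal R$ is coarse, queries are handled as follows.

- **MQ on $w$.** If $w\in L(\mathcal R)$, answer yes. Otherwise examine $w$, and answer no if it is rejected.
- **EQ on $H$.** If $L(\mathcal R)\setminus H$ is nonempty, return one of its words. Otherwise examine the word given by Lemma 8, and return it if it is rejected.

All these answers are correct, none confirms a hypothesis, and all counter-examples have length at most $2n$. Once $\mathcal R$ ceases to be coarse, the teacher gives arbitrary correct answers.

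### 5.3 Results

**Theorem 2.** *Let $s\ge2$, $n\ge18\kappa$ and $k=\lfloor n/\kappa\rfloor$, and let $q\le(k/9)^\kappa-k$ be a natural number. For every randomised compositional learner, there are a target in $\mathcal C(n,s)$ and a teacher such that, with probability greater than $1/2$, the first $q$ queries produce neither a confirmed hypothesis nor a counter-example longer than $2n$.*

*Proof.* Fix the random choices of the learner. Call a target layout *exposed* if $\mathcal R$ ceases to be coarse during the first $q$ queries. Up to that moment, the whole interaction is determined by the outcomes of the tests. Each query causes at most one failed test, and fewer than $k$ tests succeed altogether.

For an exposed layout, the sequence of outcomes up to that moment thus has length at most $q+k\le(k/9)^\kappa$. It ends in a success, so it is determined by the positions of its successes. There are therefore at most $(k/9)^{\kappa j}/j!$ such sequences with $j$ successes. Each determines a layout with $j+1$ cells, which is not coarse and which the target layout refines.

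By Lemma 9, the fraction of exposed target layouts is at most
$$\sum_{j\ge1}\frac{(k/9)^{\kappa j}}{j!}\Big(2^{k/3}(k/9)^{j-1}\Big)^{-(\kappa-1)}\le\Big(\frac k9\,2^{-k/3}\Big)^{\kappa-1}e^{k/9}\le\frac k9\,e^{-k/9}\le\frac1e.$$
The second inequality uses $\kappa\ge2$, $(k/9)2^{-k/3}\le1$ and $2^{-k/3}\le e^{-2k/9}$. Averaging over the random choices gives a target layout that is exposed with probability at most $1/e<1/2$. ■

We can now answer RQ1.

**Corollary 1.** *Let $s\ge10$ and $n\ge18\kappa$. Every compositional learner for $\mathcal C(n,s)$ needs $s^{-O(1)}(n/\kappa)^\kappa$ queries in the worst case. Algorithm 1 is compositional and asks at most $s^{O(1)}(n/\kappa)^\kappa$ queries, provided that $\log m\le n^3$. For fixed $s$, both bounds are $\Theta(n^{\kappa(s)})$.*

*Proof.* By Lemma 1, $\kappa\ge5$, $2^{O(\kappa)}=s^{O(1)}$ and $s+1\le2^{\kappa}\le2^{n/4}$. For the lower bound, $k\ge18$ gives $(k/9)^\kappa-k\ge\frac7{16}(k/9)^\kappa$, and $k\ge n/(2\kappa)$. For the upper bound, apply $\sum_{r\le\kappa}\binom nr\le(en/\kappa)^\kappa$ and $n^5\le\kappa^5(n/\kappa)^\kappa$ to Theorem 1. ■

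### 5.4 Arbitrary Hypotheses

Theorem 2 needs some restriction on hypotheses. The class $\mathcal C(n,s)$ has $2^{O(ns\log(ns))}$ members, so majority voting [2] learns it from polynomially many unrestricted EQs. RQ2 is therefore a question about running time.

Call a learner *polynomial* if its hypotheses can be evaluated in polynomial time and, for some integer $c\ge1$, it has at every moment used at most $(nsm)^c$ steps. Here $m$ bounds the counter-examples received so far. The learner may be given $s$.

**Theorem 3.** *If the classes $\mathcal C(n,s)$ have a polynomial learner, then CNF formulas with $\nu$ variables and at most $t$ clauses are learnable from MQs and EQs in time polynomial in $\nu$ and $t$, with polynomially evaluable hypotheses. By negation, so are DNF formulas.*

*Proof.* Put $d=3c+1$ and $N=2\nu+d$, and take a prime $p$ with $N<p\le2N$. Let
$$s=p^{d+2},\qquad k=\max(\nu+t,\;p^{d+5}),\qquad I=\{1,\dots,N\}\times\{1,\dots,k\},\qquad n=Nk.$$

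*Encoding.* Let $K$ consist of all $z\in\mathbb F_p^N$ with $\sum_j j^rz_j=0$ for $0\le r<d$. Any $d$ columns of this system form an invertible Vandermonde matrix. Hence arbitrary values on any $N-d$ coordinates extend to exactly one member of $K$. For an assignment $\alpha$, let $\gamma(\alpha)\in K$ have the values $\alpha_i$ and $1-\alpha_i$ in coordinates $2i-1$ and $2i$, for $i\le\nu$. These coordinates represent the two literals of variable $i$.

The unknown formula $\varphi$ determines the following constraints on $z$. For each variable $i$, require $(z_{2i-1},z_{2i})\in\{(1,0),(0,1)\}$. For each clause, require that the coordinates of its literals have a nonzero sum. Add trivial constraints until there are $k$. Since $p>2\nu$, a vector $z\in K$ meets all constraints iff $z=\gamma(\alpha)$ for an assignment $\alpha$ that satisfies $\varphi$.

*Target.* Choose independent uniform permutations $\sigma_1,\dots,\sigma_N$ of $\{1,\dots,k\}$. Component $i$ has the actions $(j,\sigma_j(i))$ for $1\le j\le N$. For a given word, let $z^i\in\mathbb F_p^N$ count their occurrences modulo $p$. The component accepts iff $z^i\in K$ and $z^i$ meets the $i$-th constraint. It stores at most $d+2$ linear forms, so the interleaving $L_\sigma$ is in $\mathcal C(n,s)$.

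Call a word *uniform* if, for each $j$, the actions $(j,1),\dots,(j,k)$ occur equally often modulo $p$. All components then see the same vector $z$, which does not depend on $\sigma$. Such a word is in $L_\sigma$ iff $z=\gamma(\alpha)$ for a satisfying assignment $\alpha$.

*Claim: a fixed non-uniform word is in $L_\sigma$ with probability at most $k^{-d}$.* Let $J\ne\emptyset$ be the set of indices $j$ at which uniformity fails. If $|J|\le d$, two components see distinct vectors that agree outside $J$. These cannot both be in $K$, so the word is rejected.

Otherwise, choose $d$ indices in $J$ and fix the permutations of all other indices. The conditions $z^i\in K$ now prescribe $z^i_j$ for every $i$ and every chosen $j$. A non-constant list of length $k$ has at least $k$ distinct, equally likely rearrangements. So each of the $d$ remaining permutations gives the prescribed values with probability at most $1/k$. They are independent, which proves the claim.

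*Simulation.* Run the learner for $k^{3c}$ steps. Answer an MQ by querying $\varphi(\alpha)$ if the word is uniform with vector $\gamma(\alpha)$, and answer no otherwise. For each $\alpha$, let $w(\alpha)$ list the actions in a fixed order, with $\gamma(\alpha)_j\in\{0,\dots,p-1\}$ copies of each $(j,h)$. For an EQ on $H$, submit the hypothesis "$w(\alpha)\in H$" to the teacher for $\varphi$. Stop if it is confirmed, and otherwise return $w(\alpha)$ for the counter-example $\alpha$. This is a correct counter-example for every $L_\sigma$.

The simulation never uses $\sigma$. By the claim, with probability at least $1-k^{3c-d}=1-1/k$ over $\sigma$, all its answers are correct for $L_\sigma$. Fix such a $\sigma$. We have $m\le np$, so $nsm\le k^2p^{d+5}\le k^3$. Unless the simulation has already stopped, the learner therefore proposes $L_\sigma$ within the allotted steps, and the corresponding hypothesis equals $\varphi$. Since $d$ is constant, the simulation takes polynomial time. ■

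The same simulation applies to a randomised learner and lowers its success probability by at most $1/k$.

Daniely and Vardi [7] make the following *local generator assumption*. For every constant $c>1$, there is a predicate of constant arity whose values on $\nu^c$ random, publicly known tuples of positions of a random $\nu$-bit string cannot be distinguished from random bits, in polynomial time, with advantage greater than $1/3$.

**Corollary 2.** *Suppose that the local generator assumption holds, and that there are one-way functions secure against polynomial-size circuits. Then the classes $\mathcal C(n,s)$ have no polynomial learner.*

*Proof.* Otherwise, Theorem 3 and the replacement of EQs by random sampling [2] make DNF formulas PAC-predictable with MQs in polynomial time. Angluin and Kharitonov [4] show that, given such one-way functions, they are then also predictable without MQs. Under the local generator assumption, this is impossible even for formulas with $\nu$ variables and $\nu$ terms [7, Theorem 3.1]. ■

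## 6 Conclusions

For interleaving acceptors, discovering the architecture is the dominant cost of learning. Hiding the alphabets turns a polynomial problem into a quasi-polynomial one, and for compositional learners the exponent is exactly $\kappa(s)$ for all $s\ge10$. The hardest components simply collect one of two sets of actions in arbitrary order. Under cryptographic assumptions, no other form of hypothesis restores polynomial time.

Two questions remain open. For $s<10$, our results give $O(n^5)$ queries, through $\mathcal C(n,s)\subseteq\mathcal C(n,10)$, but not the exact exponent. For arbitrary hypotheses, Corollary 2 excludes polynomial time, but does not exclude time $n^{o(\log s)}\cdot\mathrm{poly}(s,m)$.

## References

1. Angluin, D.: Learning regular sets from queries and counterexamples. Inf. Comput. **75**(2), 87–106 (1987)
2. Angluin, D.: Queries and concept learning. Mach. Learn. **2**(4), 319–342 (1988)
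3. Angluin, D., Aspnes, J., Eisenstat, S., Kontorovich, A.: On the learnability of shuffle ideals. J. Mach. Learn. Res. **14**, 1513–1531 (2013)
4. Angluin, D., Kharitonov, M.: When won't membership queries help? J. Comput. Syst. Sci. **50**(2), 336–355 (1995)
5. Birget, J.-C.: Intersection and union of regular languages and state complexity. Inf. Process. Lett. **43**(4), 185–190 (1992)
6. Caulfield, B., Seshia, S.A.: Modularity in query-based concept learning. arXiv:1911.02714 (2019)
7. Daniely, A., Vardi, G.: From local pseudorandom generators to hardness of learning. In: COLT 2021. arXiv:2101.08303
8. Eisenbrand, F., Shmonin, G.: Carathéodory bounds for integer cones. Oper. Res. Lett. **34**(5), 564–568 (2006)
9. Henry, L., Mousavi, M.R., Neele, T., Sammartino, M.: A detailed account of compositional automata learning through alphabet refinement. arXiv:2504.16624
10. Labbaf, F., Groote, J.F., Hojjat, H., Mousavi, M.R.: Compositional learning for interleaving parallel automata. In: FoSSaCS 2023. LNCS, Springer (2023)
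11. Moerman, J.: Learning product automata. In: ICGI 2018. PMLR, vol. 93, pp. 54–66 (2019)
12. Mousawi, S.M., San Pietro, P., Zilles, S.: Learning shuffle ideals with membership queries and contrastive examples. arXiv:2609.32820 (2026)
13. Neele, T., Sammartino, M.: Compositional automata learning of synchronous systems. In: FASE 2023. LNCS, Springer (2023)
14. Rivest, R.L., Schapire, R.E.: Inference of finite automata using homing sequences. Inf. Comput. **103**(2), 299–347 (1993)
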